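# The Price of Relative Gradient Errors in Accelerated Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of strongly convex functions with Lipschitz continuous gradients and condition number $\kappa$, in unrestricted dimension, when every gradient carries an adversarial error of relative size $\delta$. For small $\delta$ and large $\kappa$ we prove that the best method with predetermined coefficients, of any memory and any schedule, needs
$$\kappa^{1/2+\Theta(1/\log(1/\delta))}\log(1/\varepsilon)$$
gradients, up to absolute constant factors, to reduce the distance to the minimizer by a factor $\varepsilon\le1/2$. Such methods can therefore keep Nesterov's $O(\sqrt\kappa)$ complexity exactly when $\delta$ is at most a negative power of $\kappa$. For arbitrary deterministic methods we prove a lower bound with exponent $1/2+\Omega(1/\log^3(1/\delta))$ and a factor depending on $\delta$. On quadratic functions the exponent is at most $1/2+3\delta$ as $\varepsilon\to0$, so for small $\delta$ quadratics are far from the worst case.

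## 1 Introduction

Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/m$. Gradient descent needs about $\kappa$ iterations per digit of accuracy. Momentum reduces this to $\sqrt\kappa$, and quadratic functions show that no further reduction is possible [12, 13]. The usual momentum methods belong to the family
$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f(x_k+\gamma(x_k-x_{k-1})),\tag{1}$$
which Fodor [5] studies with the integral quadratic constraints (IQCs) of [10]. He asks what can be gained from general Zames–Falb IQCs, from a small $\alpha$ with a large gradient correction $\gamma$, and from parameters that change with time. He also raises the case where exact gradients are too expensive.

These questions are related, because a large gradient correction buys tolerance to errors. Suppose that a query at $y$ returns any vector $g$ with
$$\|g-\nabla f(y)\|\le\delta\|\nabla f(y)\|.\tag{2}$$
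The robust momentum method [2] is a tuning of (1) for this model, and further analyses are given in [6, 9]. The best published upper bounds that we know have order $\sqrt\kappa+\delta^2\kappa$ for $\delta\le1/2$, up to a logarithm; see [15, Table 72]. The closest lower bound is due to Vasin and Gasnikov [16]. Using quadratic objectives, they show that the accelerated rate deteriorates once $\delta$ has order $1/\log\kappa$.

We ask how much acceleration survives (2) when every schedule and any amount of memory is allowed. Let $N(\kappa,\delta,\varepsilon)$ be the least number of queries for a method with predetermined coefficients. For small $\delta$, large $\kappa$ and $\varepsilon\le1/2$ we prove
$$c\,\kappa^{\frac12+\frac{c}{\log(1/\delta)}}\log\frac1\varepsilon\ \le\ N(\kappa,\delta,\varepsilon)\ \le\ C\,\kappa^{\frac12+\frac{C}{\log(1/\delta)}}\log\frac1\varepsilon.\tag{3}$$
Here and below, $c$ and $C$ denote positive absolute constants that may change from line to line.

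The main result is the lower bound, Theorem 7. It shows that Nesterov's rate is already lost when $\delta=\kappa^{-o(1)}$. With $\log^3(1/\delta)$ in place of $\log(1/\delta)$, and $\delta^2\kappa$ in place of $\kappa$, it holds for all deterministic methods, even those given exact function values. Theorem 10 is the matching upper bound in (3). Proposition 12 shows that quadratic objectives cannot give either lower bound.

For the lower bound we first show that every fast method has an IQC certificate. This uses the duality behind performance estimation [3, 14]. We read the multipliers as the jump rates of a Markov chain on the queries. Tolerance to (2) forces this chain to contain a special set of nodes once in every range of time scales of ratio about $\delta^{-2}$. Different ranges need essentially different queries, which costs a constant factor per range.

## 2 Preliminaries

### 2.1 Methods and Accuracy

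Let $S_{m,L}$ be the class of differentiable $m$-strongly convex functions with $L$-Lipschitz gradient, on Euclidean spaces of any finite dimension. The minimizer is denoted by $x^*$.

**Definition 1.** *A method starts at $x_0$, queries $y_1,\dots,y_N$, receives answers $g_1,\dots,g_N$ satisfying (2), and outputs $y_{N+1}$. It has accuracy $\varepsilon$ if $\|y_{N+1}-x^*\|\le\varepsilon\|x_0-x^*\|$ for all $f\in S_{m,L}$, all $x_0$ and all such answers. It is a fixed-step method if*
$$y_k=x_0-\sum_{j<k}h_{kj}g_j$$
*with real coefficients depending only on $m,L,\delta,\varepsilon$. It is deterministic if $y_k$ is an arbitrary function of $x_0$, the earlier answers and the earlier values $f(y_j)$.*

Fixed-step methods include (1) with any schedule $(\alpha_k,\beta_k,\gamma_k)$, as well as averaging and scheduled restarts.

### 2.2 Interpolation

The next lemma is a form of the interpolation theorem of [14].

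**Lemma 1.** *Let $L=1+m$. Take vectors $x^*,y_j,p_j,s_j$ and numbers $F_j$ for $1\le j\le k$. Put $z_j=y_j-p_j$, $z_0=x^*$, $p_0=0$ and $F_0=0$. Suppose that*
$$F_i-F_j-\langle p_j,z_i-z_j\rangle\ge0\qquad(0\le i,j\le k),\tag{4}$$
$$\delta^2\|p_j\|^2-\|s_j+mx^*-p_j\|^2\ge0\qquad(1\le j\le k).\tag{5}$$
*Then there is $f\in S_{m,L}$ with minimizer $x^*$ for which $g_j=my_j+s_j$ satisfies (2) at $y_j$, and $f(y_j)=\frac m2\|y_j-x^*\|^2+F_j+\frac12\|p_j\|^2$.*

**Proof.** By (4), the function $\max_j\,(F_j+\langle p_j,z-z_j\rangle)$ has value $F_j$ and subgradient $p_j$ at $z_j$. Its Moreau envelope $\phi$ is convex with 1-Lipschitz gradient. At $z_j+p_j$ it has gradient $p_j$ and value $F_j+\frac12\|p_j\|^2$. Take $f=\phi+\frac m2\|\cdot-x^*\|^2$. The pairs $(j,0)$ and $(0,j)$ in (4) give
$$0\le F_j\le\langle p_j,y_j-x^*\rangle-\|p_j\|^2.\tag{6}$$
Hence $\|\nabla f(y_j)\|\ge\|p_j\|$, and (5) implies (2). □

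### 2.3 Markov Chains

We use some standard potential theory of nonreversible chains; see for example [7]. Consider a finite set of nodes, one of which is called $0$. Let $\lambda_{ij}\ge0$ be rates with $\lambda_{0j},\lambda_{j0}>0$ for $j\ne0$. Assume that they are *balanced*, meaning $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$. Define
$$(\mathcal L\varphi)_i=\sum_j\lambda_{ij}(\varphi_i-\varphi_j),\qquad\mathcal E(\varphi)=\sum_i\varphi_i(\mathcal L\varphi)_i=\frac12\sum_{i,j}\lambda_{ij}(\varphi_i-\varphi_j)^2.$$
Balance is equivalent to $\sum_i(\mathcal L\varphi)_i=0$ for all $\varphi$. A function is *harmonic* where $\mathcal L\varphi=0$ and *superharmonic* where $\mathcal L\varphi\ge0$.

For a set $A\ni0$, let $(H_A\varphi)_j$ be the expected value of $\varphi$ at the first node of $A$ visited by the chain started at $j$. Thus $H_A\varphi$ equals $\varphi$ on $A$ and is harmonic off $A$.

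A *potential over $A$* is a function $U\ge0$ that vanishes on $A$ and is superharmonic off $A$. Its *charge* is $\sum_{j\notin A}(\mathcal LU)_j$. For $Z$ disjoint from $A$, the probability $u_{Z,A}$ of hitting $Z$ before $A$ is a potential over $A$. Its charge is the *capacity* $\operatorname{cap}(Z,A)$.

**Lemma 2.**

*(a) The charge of a potential $U$ over $A$ equals $\sum_{i\in A}\sum_j\lambda_{ij}U_j$, and so is monotone in $U$. If $U\le1$, the charge is at least $\mathcal E(U)$.*

*(b) If $U\ge0$ is superharmonic off $A$ and $U\ge t>0$ on $Z$, then $u_{Z,A}\le U/t$. If $U$ is also a potential over $A$, then $\operatorname{cap}(Z,A)$ is at most its charge divided by $t$.*

*(c) If $\varphi^1,\dots,\varphi^r$ are harmonic off $A$ and $\Phi:\mathbb R^r\to\mathbb R$ is 1-Lipschitz, then $\mathcal E(H_A\Phi(\varphi^1,\dots,\varphi^r))\le\sum_i\mathcal E(\varphi^i)$.*

**Proof.** Part (a) follows from $\sum_i(\mathcal LU)_i=0$ and the first formula for $\mathcal E$. Part (b) follows from the minimum principle and (a).

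For (c), define rates on $A$ by $\lambda^A_{ij}=\sum_k\lambda_{ik}(H_A1_{\{j\}})_k$. They satisfy $\mathcal L^A\varphi=\mathcal LH_A\varphi$ on $A$, so they are balanced. Hence $\mathcal E(H_A\varphi)=\frac12\sum_{i,j\in A}\lambda^A_{ij}(\varphi_i-\varphi_j)^2$. Apply the Lipschitz bound to each term. □

## 3 Lower Bounds using IQCs

In this section $\delta,\varepsilon\le1/2$ and $\bar\varepsilon=1.1\varepsilon$. We normalize $x_0=0$ and $L=1+m$, so that $m=1/(\kappa-1)$. Until the end of the proof of Theorem 7 we count the output as a query and call it $y_N$.

### 3.1 Methods as Trees

A *row* is a list of coefficients that defines $y_k$ as a linear combination of $s_1,\dots,s_{k-1}$. A *position of length $k$* consists of $k$ rows, a Gram matrix of $x^*,p_1,s_1,\dots,p_k,s_k$, and numbers $F_1,\dots,F_k$, subject to (4), (5) and $\|x^*\|=1$.

For fixed rows these conditions are linear. By (5), (6) and induction on $k$, the positions with those rows form a compact convex set. By Lemma 1, every position can be extended with any next row.

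**Definition 2.** *A plan for a position of length $k$ is a finite rooted tree with all leaves at depth $N-k$, a row at every node except the root, and probability weights $\omega_\ell$ on the leaves. A reply assigns the given position to the root, and to each other node an extension of its parent's position with that node's row. The value of the plan is the maximum of $\sum_\ell\omega_\ell\|y_\ell-x^*\|^2$ over all replies, where $y_\ell$ is the query at leaf $\ell$.*

**Lemma 3.** *If a deterministic method has accuracy $\varepsilon$, then some plan for the empty position has value less than $\bar\varepsilon^2$. For a fixed-step method the plan can be a path.*

**Proof.** For a fixed-step method, substituting $g_j=my_j+s_j$ gives the rows. By Lemma 1, every reply is a run of the method.

In general, call a position *good* if all its plans have value at least $\bar\varepsilon^2$. We claim that a good position of length less than $N$ has a good extension with any given row. The value of a plan is concave and upper semicontinuous on the compact convex set of these extensions. If no extension is good, then finitely many plans have minimum value below $\bar\varepsilon^2$ on this whole set. By the minimax theorem [4], some convex combination of their values is below $\bar\varepsilon^2$ on the whole set. Join these plans at their roots, multiply their weights by the coefficients of the combination, and attach the result below a new root with the given row. This plan contradicts goodness, which proves the claim.

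Suppose now that the empty position is good. We answer the method with a resisting oracle, as in [12]. Write its query as $y_k'+y_k''$, where $y'_k$ is the projection onto the span of $s_1,\dots,s_{k-1}$. Use $y_k'$ as the next row and choose a good extension. Realize $s_k$ with the prescribed inner products, taking its new component orthogonal to $y_1'',\dots,y_k''$. Return $my_k+s_k$ and the value from Lemma 1, which is determined by the position and $\|y_k''\|$.

All $s_i$ are orthogonal to all $y_j''$. In dimension $3N+1$ we can, at the end, also realize $x^*$ and the $p_i$ orthogonally to all $y_j''$. Then (4) and (5) hold for the actual queries. Lemma 1 gives a valid run with $\|y_N-x^*\|\ge\bar\varepsilon$, a contradiction. □

### 3.2 From Convergence to Multipliers

Fix the plan from Lemma 3 and call its root $0$. We identify a leaf $\ell$ with the branch from the root to it. A *cut* is a set $K\ni0$ that contains the ancestors of all its nodes. Let $K^\circ$ be the set of nonzero nodes that have a child in $K$.

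**Lemma 4.** *There are weights $\tau_j>0$ for $j\ne0$, and balanced rates $\lambda_{ij}$ that are positive exactly when one of $i,j$ is a strict ancestor of the other, with the following properties. Write $\lambda_0(p)=\sum_j\lambda_{0j}p_j$. If $K$ is a cut, $p$ is harmonic off $K$, $p_0=0$ and $\xi\in\mathbb R$, then*
$$\delta^2\sum_{j\ne0}\tau_jp_j^2-\xi\lambda_0(p)\le\mathcal E(p)+\sum_{j\in K^\circ}\tau_j(p_j-m\xi)^2+\bar\varepsilon^2\xi^2.\tag{7}$$
*Moreover,*
$$\sum_j\lambda_{0j}\ge\frac{1-\bar\varepsilon^2}{m(1+m)}.\tag{8}$$

**Proof.** Consider the cone of Gram matrices of $x^*$ and all the $p_j,s_j$ in the tree, together with numbers $F_j\ge0$. On this cone take the linear forms (4) for distinct nodes on a common branch, the forms (5), and the form $\sum_\ell\omega_\ell\|y_\ell-x^*\|^2-\bar\varepsilon^2\|x^*\|^2$.

These forms are all nonnegative only at the origin. Indeed, if $x^*=0$, then (5) and (6) force everything to vanish. Otherwise, rescaling gives a reply of value at least $\bar\varepsilon^2$.

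By the minimax theorem, some nonnegative combination of the forms is strictly negative on a compact base of the cone. After a small perturbation all its coefficients are positive. Normalize the last one to 1, and call the others $\lambda_{ij}$ and $\tau_j$. The coefficient of each $F_j$ in the combination is negative. Since (4) for $(j,0)$ is just $F_j$, we can increase $\lambda_{j0}$ until this coefficient vanishes. The rates are then balanced.

For scalar data with $x^*=\xi$, the resulting inequality reads
$$\sum_{i\ne0}y_i(\mathcal Lp)_i-\mathcal E(p)-\xi\lambda_0(p)+\sum_{j\ne0}\tau_j\big(\delta^2p_j^2-(s_j+m\xi-p_j)^2\big)+\sum_\ell\omega_\ell(y_\ell-\xi)^2\le\bar\varepsilon^2\xi^2.$$
Choose $s_j=0$ on $K^\circ$ and $s_j=p_j-m\xi$ elsewhere. Then $y_i=0$ on $K$, so the first sum vanishes and (7) follows. For (8), choose $\xi=1/m$, and $s_j=0$, $p_j=1$ for all $j\ne0$. □

On a path, $\mathcal L$ with the root deleted is a doubly hyperdominant matrix, that is, a time-varying noncausal Zames–Falb multiplier [17]. Taking $\xi=0$ in (7) gives
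$$\delta^2\sum_{j\ne0}\tau_jp_j^2\le Q_K(p):=\mathcal E(p)+\sum_{j\in K^\circ}\tau_jp_j^2.\tag{9}$$
The coefficients of the method no longer appear.

### 3.3 Sources and Traps

**Definition 3.** *A source on a cut $K$ is a family of nonnegative measures $\sigma_\ell$, one on each set $\ell\cap K$, such that*
$$\|\sigma(\varphi)\|^2:=\sum_\ell\sigma_\ell(\varphi)^2\le Q_B(\varphi)$$
*for every cut $B\subseteq K$ and every $\varphi\ge0$ that vanishes at $0$ and is harmonic off $B$.*

We obtain sources in three ways.

- *Restriction.* A source restricted to a set of nodes is a source.
- *Sweeping.* For a cut $B\subseteq K$, the measures $\sigma_\ell H_B$ form a source on $B$. They stay on their branches, because the chain can leave a subtree only by jumping to an ancestor.
- *Weights.* Split a set $Y\subseteq K\setminus\{0\}$ into parts $Y_\ell\subseteq\ell$. Put $\sigma_\ell=\delta\tau1_{Y_\ell}/\sqrt{\tau(Y_\ell)}$, or zero if $Y_\ell$ is empty. By Cauchy–Schwarz and (9), this is a source with $\|\sigma(Y)\|=\delta\sqrt{\tau(Y)}$.

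**Definition 4.** *A trap $(A,K,Z)$ consists of cuts $A\subset K$ and a nonempty set $Z\subseteq K\setminus A$. With $u=u_{Z,A}$, its strength and volume are*
$$S=\sup_\sigma\frac{\|\sigma(Z)\|}{\sqrt{\operatorname{cap}(Z,A)}},\qquad V=\max_\ell\sum_{j\in\ell\cap K}u_j^3,$$
*where $\sigma$ ranges over the sources on $K$.*

For cuts $A\subseteq B\subseteq B'\subseteq K$, put $\nu^{B,B'}=H_{B'}u-H_Bu$.

**Lemma 5.** *For every trap the following hold.*

*(a) $\nu^{B,B'}$ is a potential over $B$ and is harmonic off $B'$. Its charge and its energy $\mathcal E$ are at most $\operatorname{cap}(Z,A)$.*

*(b) For cuts $A=B_0\subseteq\dots\subseteq B_r=K$, the functions $\nu^i=\nu^{B_{i-1},B_i}$ sum to $u$. For every $t>0$,*
$$w:=\sum_iH_{B_i}(\nu^i1_{\{u<t\}})\le t.$$

*(c) $S\le16V$.*

**Proof.** (a) Superharmonicity of $u$ gives $H_Bu\le H_{B'}u\le u$. On $B'\setminus B$ we therefore have $\mathcal L\nu^{B,B'}=\mathcal LH_{B'}u\ge\mathcal Lu\ge0$. By Lemma 2(a), the charge is at most that of $u-H_Bu$, which is $\sum_{j\notin B}(\mathcal Lu)_j\le\operatorname{cap}(Z,A)$. The same lemma bounds the energy.

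(b) The sum telescopes, and so $w\le u$. At a node of $B_i\setminus B_{i-1}$ with $u\ge t$, only the terms before the $i$th contribute, so $w=H_{B_{i-1}}w$ there. Induction on $i$ gives $w\le t$ on $K$. Off $K$ we use $w=H_Kw$.

(c) Mark the nodes of $K$ with $u\ge1/2$. Each branch has at most $8V$ marks. Build cuts from $A$ by alternately adding all unmarked nodes before the next marks, and then those marks.

At a step that adds marks, the new nodes have no children in $B_i$. Hence $Q_{B_i}(\nu^i)=\mathcal E(\nu^i)\le\operatorname{cap}(Z,A)$. By (b) with $t=1/2$, the $\nu^i$ of these steps sum to at least $1/2$ on $Z$. Thus $\frac12\|\sigma(Z)\|\le8V\sqrt{\operatorname{cap}(Z,A)}$. □

Part (c) leads only to the classical bound $\sqrt\kappa$. The next lemma improves it by a power.

**Lemma 6.** *Every trap satisfies $S^{1+\eta}\le64V$. Here $\eta=c/\log(1/\delta)$ if the tree is a path, and $\eta=c/\log^3(1/\delta)$ in general.*

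**Proof.** Let $M=2^d$, $n=M^{J+1}$ and $\eta=1/\log_2n$, with integers $d\ge4$ and $J\ge1$ chosen below. Take a trap $(A,K,Z)$ that maximizes $S^{1+\eta}/V$. If $S\le16n$, then Lemma 5(c) bounds this ratio by 64. We suppose that $S>16n$, hence $V>n$, and derive a contradiction.

Scale $\lambda$ and $\tau$ so that $\operatorname{cap}(Z,A)=1$. This preserves (9) and all strengths. By maximality and $n^\eta=2$, every trap $(A',K',Z')$ has $S'\le S/n$ or $S'\le2SV'/V$. So every source $\sigma'$ on $K'$ satisfies
$$\|\sigma'(Z')\|\le S\sqrt{\operatorname{cap}(Z',A')}\,\Big(\frac1n+\frac{2V'}V\Big).\tag{10}$$

Let $K_0=A$. For $1\le i\le n$, let $K_i$ consist of the nodes $j\in K$ for which the sum of $u^3$ over $j$ and its ancestors is at most $iV/n$. For a dyadic interval $I=(a,b]\subseteq(0,n]$ with integer endpoints, write
$$|I|=(b-a)/n,\qquad\nu^I=\nu^{K_a,K_b},\qquad K^I=K_b.$$
On each branch, the sum of $u^3$ over $K_b\setminus K_a$ is at most $|I|V+1\le2|I|V$. The intervals with $|I|=2^{-i}$ form *generation* $i$.

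By compactness, some source $\sigma$ supported on $Z$ has $\|\sigma(Z)\|=S$. Choose a branch $\ell$ with probability $\sigma_\ell(Z)^2/S^2$, and start the chain with law $\sigma_\ell/\sigma_\ell(Z)$. Let $X_I$ be the first node of $K^I$ that it visits.

Suppose $(A',K',Z')$ is a trap with $K'\subseteq K$, $X'$ is the first node visited in $K'$, and $\Omega$ is a set of branches. Sweeping, Cauchy–Schwarz and (10) give
$$\mathbb P(X'\in Z',\ \ell\in\Omega)\le\sqrt{\mathbb P(\ell\in\Omega)\operatorname{cap}(Z',A')}\,\Big(\frac1n+\frac{2V'}V\Big).\tag{11}$$
Empty sets $Z'$ contribute nothing and are ignored below. For $I'\subseteq I$, harmonicity gives
$$\mathbb E[\nu^{I'}(X_I)\mid\ell]=\sigma_\ell(\nu^{I'})/\sigma_\ell(Z).\tag{12}$$
The right side does not depend on $I$, and it sums to 1 as $I'$ runs through a generation.

*Step 1: small values of $\nu^I(X_I)$ contribute little.* For any generation, any sets of branches $\Omega_I$ and $0<t\le1$, we claim that
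$$\sum_I\mathbb E\big[\nu^I(X_I);\ \nu^I(X_I)\le t,\ \ell\in\Omega_I\big]\le\frac1{32}+C\Big(t\sum_I|I|\,\mathbb P(\ell\in\Omega_I)\Big)^{1/2}.\tag{13}$$
By Lemma 5(b), the nodes with $u<1/32$ contribute at most $1/32$. For the other nodes, use the trap with cuts $K_a,K_b$ and set
$$\{j\in K_b:\nu^I_j\ge t',\ u_j\ge1/32\}.$$
By Lemma 2(b), its capacity is at most $1/t'$ and its hitting probability is at most $32u$. Its volume is therefore at most $C|I|V$. Integrate (11) over $0<t'<t$, sum over $I$ and apply Cauchy–Schwarz. This proves (13).

Fix an absolute constant $\theta>0$ such that the right side of (13) is at most $1/2$ when $t=\theta$.

*Step 2: at $X_I$, the mass $\nu^I$ is spread out.* Call the $M$ dyadic subintervals $I'\subset I$ of size $|I|/M$ the *pieces* of $I$. We claim that, for $d=\lceil C\log(1/\delta)\rceil$ and any generation up to $Jd$,
$$\sum_I\mathbb P\big(\nu^{I'}(X_I)\ge\theta/16\text{ for some piece }I'\text{ of }I\big)\le\frac1{16}.\tag{14}$$

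For a piece $I'$ put
$$Y=\{j\in K:\nu^{I'}_j\ge\theta/32\},\qquad Z'=\{j\in K^{I'}:\nu^{I'}_j\ge\theta/64\}.$$
From any node of $Y$, the chain first enters $K^{I'}$ in $Z'$ with probability at least $\theta/64$. Between the two cuts of $I'$, the set $Z'$ is a trap of capacity at most $C$ and volume at most $C|I'|V$. Sweep the source given by the weights on $Y$ to $K^{I'}$ and apply (10). The result is
$$\delta\sqrt{\tau(Y)}\le CS|I'|.$$

Now test $\sigma$ with
$$\varphi=H_{K^I}\Big[\Big(\sum_{I'}(\nu^{I'}-\theta/32)_+^2\Big)^{1/2}\Big].$$
Lemmas 2(c) and 5(a) give $\mathcal E(\varphi)\le M$. Since $S|I'|\ge1$,
$$Q_{K^I}(\varphi)\le M+CM\delta^{-2}S^2|I'|^2\le\frac{CS^2|I|^2}{\delta^2M}.$$
Thus $\mathbb E\varphi(X_I)\le\|\sigma(\varphi)\|/S\le C|I|/(\delta\sqrt M)$. On the event in (14) we have $\varphi(X_I)\ge\theta/32$. Hence (14) holds once $M$ is a large multiple of $\delta^{-2}$.

*Step 3: choice of scale.* For a dyadic interval $R$ with halves $R^-,R^+$, put
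$$\pi_R=\nu^{R^-}\nu^{R^+},\qquad W_R(\ell)=\sum_{j\in\ell\cap K}\pi_R(j)\,u_j.$$
Each pair of unit intervals lies in opposite halves of exactly one $R$. Hence $\sum_R\pi_R\le u^2$ and $\sum_RW_R(\ell)\le V$. There is therefore an $i\in\{0,\dots,J-1\}$ such that the family $\mathcal R$ of generations $id,\dots,(i+1)d-1$ satisfies
$$\sum_{R\in\mathcal R}\mathbb EW_R\le V/J,\qquad\#\mathcal R\le n/M.$$
From now on $I$ runs through generation $id$.

If the tree is a path, call every $R\in\mathcal R$ *light*. Otherwise call $R$ light for $\ell$ if $W_R(\ell)\le C_1|R|V/J$. A piece is *good* for $\ell$ if all $R\in\mathcal R$ that contain it are light. Markov's inequality gives
$$\sum_{I'}|I'|\,\mathbb P(I'\text{ is not good})\le1/C_1.$$
Take $C_1$ to be a large absolute constant. By (12), and by (13) for the generation of the pieces with $t=1$, the pieces that are not good contribute at most $1/16$ to $\sum_I\mathbb E\nu^I(X_I)=1$.

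Let $G_I$ be the event that the following three conditions hold at $X_I$:

- $\nu^I>\theta$;
- the good pieces carry at least half of $\nu^I$;
- every piece carries less than $\theta/16$.

Since $\nu^I\le1$, our three estimates give
$$\sum_I\mathbb P(G_I)\ge1-\tfrac12-\tfrac18-\tfrac1{16}\ge\tfrac14.$$

Let $A_R$ be the cut at the midpoint of $R$, and let $U_R=\nu^{A_R,K}$. On $G_I$ we can divide the good pieces into three consecutive groups, each of mass at least $\theta/8$. A piece of the first group and a piece of the second lie in opposite halves of a light $R\subseteq I$. The third group lies beyond the midpoint of this $R$. So, on $G_I$,
$$\sum_{R\subseteq I,\ R\text{ light}}\pi_R(X_I)\,1_{\{U_R(X_I)\ge\theta/8\}}\ge\theta^2/64.\tag{15}$$

*Step 4: this scale has too little volume.* For $R\in\mathcal R$ with $R\subseteq I$, let
$$Z_{R,t}=\{j\in K^I:\pi_R(j)\ge t,\ U_R(j)\ge\theta/8\}.$$
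The geometric mean $\sqrt{\pi_R}$ is superharmonic off $A_R$, because both its factors are. Lemma 2(b) gives
$$\operatorname{cap}(Z_{R,t},A_R)\le8/\theta,\qquad u_{Z_{R,t},A_R}\le\min\big(8u/\theta,\sqrt{\pi_R/t}\big).\tag{16}$$

Suppose first that the tree is a path. Since $\int_0^\infty\min(a,\sqrt{b/t})^3\,dt=3ab$, the volumes of the traps $(A_R,K^I,Z_{R,t})$ have integral at most $CW_R$. Integrate (11) over $0<t<1$, sum over $R$ and compare with (15). We get
$$\theta^2/256\le C/M+C/J.$$
This is false if $J$ is a large absolute constant and the constant in $d$ is large. So $\eta\ge c/\log(1/\delta)$ works.

For a general tree, let $K'$ consist of $A_R$ and the nodes of $K^I$ at which the running sum of $\pi_Ru$ is at most $C_1|R|V/J$. By (16), the trap $(A_R,K',Z_{R,t}\cap K')$ has volume at most $C|R|V/(Jt)$. If $R$ is light for $\ell$, then $\ell\cap K^I\subseteq K'$, so $X_I$ is also the first node visited in $K'$. Thus (11) gives
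$$\mathbb P(X_I\in Z_{R,t},\ R\text{ light})\le C\Big(\frac1n+\frac{|R|}{Jt}\Big).$$
Put $t_0=(\theta^2/(128d))^2$. Since $\sqrt{\pi_R}\le\nu^R$, we have $\sum_{R\in\mathcal R}\min(\pi_R,t_0)\le d\sqrt{t_0}=\theta^2/128$. Integrating over $t_0<t<1$ and using (15), we get
$$\theta^2/512\le C/M+C(d\log d)/J.$$
This is false for $J=\lceil Cd^2\rceil$, which gives $\eta\ge c/\log^3(1/\delta)$. □

### 3.4 Proving the Lower Bounds

**Theorem 7.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $0<\delta,\varepsilon\le1/2$, and let a method with $N$ queries have accuracy $\varepsilon$.*

*(a) If it is a fixed-step method and $\kappa\ge\kappa_0$, then*
$$N\ge c\,\kappa^{\frac12+\frac c{\log(1/\delta)}}\log(1/\varepsilon).$$

*(b) If it is any deterministic method and $\delta^2\kappa\ge\kappa_0$, then*
$$N\ge c\,(\delta^2\kappa)^{\frac12+\frac c{\log^3(1/\delta)}}\log(1/\varepsilon).$$

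**Proof.** We may assume $m\le1/1024$. For a cut $B$, put $v_B=H_B1_{\{j\ne0\}}$. This function increases with $B$, and $\mathcal E(v_B)=\lambda_0(v_B)$. Let $B_k$ be the set of nodes of depth at most $k$, and put
$$D_k=\max\big(\lambda_0(v_{B_k}),\ \bar\varepsilon^2/m\big).$$
By (8), $D_N/D_0\ge1/\varepsilon$. We show that $D_k$ doubles slowly.

Let $B\subseteq B_k$ be a cut, and let $\varphi$ vanish at $0$ and be harmonic off $B$. Inequality (7) with $\xi=-1/m$ and $p=t\varphi-v_B$ gives $t\lambda_0(\varphi)\le2mt^2Q_B(\varphi)+4D_k$ for all real $t$. Hence
$$\lambda_0(\varphi)^2\le32mD_kQ_B(\varphi).\tag{17}$$

Suppose $D_k\ge2D_a$. Then $U=v_{B_k}-v_{B_a}$ is a potential over $B_a$ with charge at most $D_k$, and $\lambda_0(U)\ge D_k/2$. Put $Z=\{j\in B_k:U_j\ge1/4\}$. The trap $(B_a,B_k,Z)$ has capacity at most $4D_k$ and volume at most $k-a$. The function $\varphi=H_{B_k}[(U-1/4)_+]$ satisfies
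$$U-\tfrac14v_{B_k}\le\varphi\le H_{B_k}1_Z,\qquad\lambda_0(\varphi)\ge D_k/4.$$

On a path, (17) says that $\lambda_0H_{B_k}/\sqrt{32mD_k}$ is a source. The strength of the trap is therefore at least $S_0=1/(64\sqrt m)$.

On a general tree, Lemma 2 gives $Q_{B_k}(\varphi)\le D_k+\tau(Z)$. Then (17) gives $\tau(Z)\ge D_k/(1024m)$. The source given by the weights on $Z$ shows that the strength is at least $S_0=\delta/(64\sqrt m)$.

In both cases Lemma 6 yields $k-a\ge T:=S_0^{1+\eta}/64$, and $T>1$ if $\kappa_0$ is large. Since $D_N\ge2D_0$, we have $N\ge T$. Also, $D_k$ cannot double in $\lceil T\rceil-1\ge T/2$ steps. Therefore
$$\log_2(1/\varepsilon)\le\lceil2N/T\rceil\le3N/T.$$
Removing the output from the count changes $N$ by at most a factor of 2. □

## 4 Convergence using Nested Methods

We now show that Theorem 7(a) is sharp. The construction nests inexact proximal steps, with an error criterion modelled on [11]. Its weights grow towards the last call, as in the gradient norm method of [8]. Two variance terms keep the errors from growing with the depth of the nesting.

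### 4.1 Routines

For positive weights that sum to 1 over the queries, a bar denotes the weighted mean. We write $\operatorname{Cov}(y,g)$ for the weighted mean of $\langle y_j-\bar y,g_j-\bar g\rangle$, and $\operatorname{Var}(g)=\operatorname{Cov}(g,g)$.

**Definition 5.** *A routine with step $\alpha$ is a fixed-step sequence of queries, started at any point $z$ and equipped with such weights, for which*
$$\frac1\alpha\|\bar y-z+\alpha\bar g\|^2+\operatorname{Cov}(y,\nabla f)+\alpha\delta\operatorname{Var}(\nabla f)-\frac\alpha\delta\operatorname{Var}(e)\le\frac\alpha8\|\bar g\|^2\tag{18}$$
*holds for every convex $f$ with $L$-Lipschitz gradient and all answers $g_j=\nabla f(y_j)+e_j$, with no restriction on the $e_j$.*

**Lemma 8.** *Let $\delta\le1/4$. There is a routine with two queries and step $1/(100L)$. If $f$ has a minimizer $x^*$ and (2) holds, then every routine with step $\alpha$ satisfies*
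$$f(\bar y)-f(x^*)\le\|z-x^*\|^2/\alpha.$$

**Proof.** Take $y_1=z$, $y_2=z-2\alpha g_1$ and equal weights. Let $\Delta=\frac12(\nabla f(y_2)-\nabla f(y_1))$ and $e'=\frac12(e_2-e_1)$. Then $\|\Delta\|\le\|g_1\|/100$ and $g_1=\bar g-\Delta-e'$, so $\|g_1\|^2\le3\|\bar g\|^2+3\|e'\|^2$. The left side of (18), divided by $\alpha$, is
$$\|\Delta+e'\|^2-\langle g_1,\Delta\rangle+\delta\|\Delta\|^2-\|e'\|^2/\delta\le0.011\|g_1\|^2-2\|e'\|^2\le\|\bar g\|^2/8.$$

For the second claim, let $v=\bar g-\bar e$ be the mean gradient and let $r=\bar y-z+\alpha\bar g$. Convexity gives $f(\bar y)-f(x^*)\le\operatorname{Cov}(y,\nabla f)+\langle v,\bar y-x^*\rangle$. By (18) and $\langle v,r\rangle\le\frac\alpha4\|v\|^2+\frac1\alpha\|r\|^2$, this is at most
$$\|v\|\|z-x^*\|+\alpha\Big(-\tfrac12\|v\|^2+\tfrac54\|\bar e\|^2+\operatorname{Var}(e)/\delta-\delta\operatorname{Var}(\nabla f)\Big).$$
By (2), $\|\bar e\|^2+\operatorname{Var}(e)\le\delta^2(\|v\|^2+\operatorname{Var}(\nabla f))$. So the bracket is at most $-\|v\|^2/4$, and maximizing over $\|v\|$ finishes the proof. □

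### 4.2 Nesting

**Lemma 9.** *Let $q\ge3$ be an integer, $n=2000q$ and $\delta\le n^{-15}$. From a routine with step $\alpha$ one can build a routine with step $q^2\alpha$ that calls it $n$ times.*

**Proof.** Rescale and translate so that $\alpha=1$ and $z=0$, and put $\Lambda=q^2$.

*The weights.* Let $t_i=i/(n+2000-i)$ and $b_i=t_i^2$, so that $b_0=0$ and $b_n=\Lambda$. Let $w_i=b_i/\sum_jb_j$ for $1\le i\le n$. Keeping only the last 2000 terms for the lower bound, we find
$$n^2/32000\le\sum_jb_j\le n^2/1000,\qquad n^{-4}\le w_i\le0.008.$$
Also $t_i-t_{i-1}\le(1+t_i)^2/n$, whence $b_i-b_{i-1}\le4t_i(1+b_i)/n$.

Let $P$ be the stochastic matrix with $P_{i,i+1}=1$ for $i<n$ and $P_{ni}=(b_i-b_{i-1})/\Lambda$. Its stationary law is $w$. With $W=\operatorname{diag}(w)$, put
$$\mathbf M=W(\Lambda I-(\Lambda-1)P).$$

Kill the chain $P$ with probability $1/\Lambda$ before each step. Let $h_{ji}$ be the probability that, from $j$, it first enters $\{1,\dots,i\}$ at $i$. The matrix $h$ is unit lower triangular and $\mathbf Mh$ is upper triangular. Therefore $\mathbf M=A^TDB$, where $B=h^{-1}$, $A$ is unit lower triangular, and $D$ is diagonal. Here $D_i=\Lambda w_i\vartheta_i$, where $1-\vartheta_i$ is the probability of returning to $i$ before visiting a smaller index. The factorization is unique, so applying the same argument to the time-reversed chain shows that $A^{-1}$ also has entries in $[0,1]$.

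Let $\rho_i$ be the probability that, on leaving $n$, the killed chain next enters $\{1,\dots,i\}$ at $i$. Conditioning on the first step gives
$$\rho_i\le(1-1/\Lambda)\big(P_{ni}+(1-b_i/\Lambda)\rho_i\big),\qquad\text{so}\qquad\rho_i\le\frac{b_i-b_{i-1}}{1+b_i}\le\frac{4t_i}n.$$
Both $1-\vartheta_i$ and the $h_{ji}$ with $j>i$ are at most $\rho_i$. With $\pi_i=\sum_jw_jh_{ji}\le w_i+\rho_i$, it follows that
$$0.998\le\vartheta_i\le1,\qquad\pi_i^2\le0.048\,w_i.\tag{19}$$

*The method.* Call $i$ starts at $z_i$ and is applied to $f-\langle v_i,\cdot\rangle$, by subtracting $v_i$ from the answers. Let $x_i$ be its mean query and $a_i$ its mean answer before the subtraction. Put $G_i=a_i+x_i/\Lambda$ and $r=BG$. We choose
$$z_i=-\sum_{j<i}A_{ij}x_j-\frac{4\Lambda\pi_i}{D_i}\sum_{j<i}\pi_jr_j,\qquad v_i=-\frac{z_i}\Lambda-\sum_{j<i}B_{ij}G_j.$$
These are fixed linear combinations of earlier answers. The weights of call $i$ are multiplied by $w_i$.

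*The estimate.* Let $\epsilon_i$ be the mean error in call $i$. We may assume $\sum_iw_i\epsilon_i=0$, because replacing $f$ by $f+\langle\bar e,\cdot\rangle$ and $e$ by $e-\bar e$ changes neither the run nor (18). Put $s_i=x_i-z_i$ and $d_i=a_i-v_i$, so that $r_i=d_i+s_i/\Lambda$. For call $i$, inequality (18) reads
$$C_i+\delta V_i-E_i/\delta\le\tfrac18\|d_i\|^2-\|s_i+d_i\|^2,\tag{20}$$
where $C_i,V_i,E_i$ are its covariance and its two variances.

If $f_i$ is the mean value of $f$ in call $i$, then convexity gives $f_i\ge f_j+\langle a_j-\epsilon_j,x_i-x_j\rangle-C_j$. Sum these inequalities with weights $(\Lambda-1)w_iP_{ij}$ and use the law of total covariance. Writing $x^T\mathbf Ma=\sum_{i,j}\mathbf M_{ij}\langle x_i,a_j\rangle$, we obtain
$$\begin{aligned}\operatorname{Cov}(y,\nabla f)&\le\Lambda\sum_iw_iC_i+x^T\mathbf M(a-\epsilon)-\langle\bar y,\bar g\rangle\\&\le\Lambda\sum_iw_iC_i+x^T\mathbf MG-x^T\mathbf M\epsilon-\langle\bar y,\bar G\rangle,\end{aligned}$$
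where $\bar G=\bar g+\bar y/\Lambda=\sum_i\pi_ir_i$. The second line uses $x^T\mathbf Mx\ge x^TWx\ge\|\bar y\|^2$. The choice of $z_i$ gives
$$x^T\mathbf MG=\sum_i\big(D_i\langle s_i,r_i\rangle+2\Lambda\pi_i^2\|r_i\|^2\big)-2\Lambda\|\bar G\|^2.$$
Furthermore, $-\langle\bar y,\bar G\rangle=\Lambda\langle\bar g-\bar G,\bar G\rangle\le\frac\Lambda8\|\bar g\|^2+\Lambda\|\bar G\|^2$.

By (19), $\Lambda\ge9$ and the identity $2\langle s_i,d_i\rangle=\|s_i+d_i\|^2-\|s_i\|^2-\|d_i\|^2$,
$$\tfrac18\|d_i\|^2-\|s_i+d_i\|^2+\vartheta_i\langle s_i,r_i\rangle+\frac{2\pi_i^2}{w_i}\|r_i\|^2\le-\tfrac18(\|s_i\|^2+\|d_i\|^2).$$
Put $\Sigma=\sum_iw_i(\|s_i\|^2+\|d_i\|^2)$ and $\Xi=\sum_iw_i\|\epsilon_i\|^2$. Combine these estimates with (20) and the law of total variance. For the new routine, the left side of (18) minus the right side, divided by $\Lambda$, is then at most
$$-\frac\Sigma8-\frac\Xi\delta+\frac{|x^T\mathbf M\epsilon|}\Lambda+\delta\sum_iw_i\|a_i-\epsilon_i\|^2.\tag{21}$$

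Crude bounds now suffice. From $w_i\ge n^{-4}$, (19) and the bounds on $A^{-1}$ and $B^{-1}$ we get, in turn,
$$\|r_i\|\le2n^2\sqrt\Sigma,\qquad\|G_i\|\le2n^3\sqrt\Sigma,\qquad\|(Ax)_i\|\le17n^5\sqrt\Sigma,\qquad\|x_i\|,\|a_i\|\le n^7\sqrt\Sigma.$$
Column $j$ of $\mathbf M$ has absolute sum at most $2\Lambda w_j$. So the third term of (21) is at most $2n^7\sqrt{\Sigma\Xi}\le\Sigma/16+16n^{14}\Xi$. The fourth is at most $2\delta(n^{14}\Sigma+\Xi)\le\Sigma/16+\Xi$. Since $1/\delta\ge n^{15}$, expression (21) is nonpositive. □

**Theorem 10.** *There are absolute constants $C,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $T\ge1$. Some fixed-step method with at most $CT^{1/2+C/\log(1/\delta)}$ queries has output $y$ satisfying*
$$f(y)-f(x^*)\le L\|x_0-x^*\|^2/T$$
*under (2), for every convex $f$ with $L$-Lipschitz gradient and a minimizer $x^*$. Consequently (3) holds for $0<\delta\le\delta_0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$.*

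**Proof.** Let $q=\lfloor\delta^{-1/15}/2000\rfloor$. This is at least $\max(3,\delta^{-1/30})$ if $\delta_0$ is small. Put $k=\lceil\log(10\sqrt T)/\log q\rceil$.

Start with the routine of Lemma 8. Apply Lemma 9 with the factor $q$ for $k-1$ levels, and then once with the factor $\max(3,\lceil10\sqrt T/q^{k-1}\rceil)$. The product of the factors lies between $10\sqrt T$ and $30\sqrt T$. The resulting step is at least $T/L$, and the number of queries is at most
$$60\sqrt T\cdot2000^k\le CT^{1/2+C/\log(1/\delta)}.$$
Lemma 8 gives the error bound.

For $f\in S_{m,L}$, the choice $T=8\kappa$ halves the distance to $x^*$. Repeating this $\lceil\log_2(1/\varepsilon)\rceil$ times gives the upper bound in (3). The lower bound is Theorem 7(a). □

**Corollary 11.** *Consider fixed-step methods and $0<\delta\le\delta_0$.*

*(a) If $\delta$ depends on $\kappa$, then $N(\kappa,\delta,1/2)=O(\sqrt\kappa)$ if and only if $\delta\le\kappa^{-b}$ for some $b>0$ and all large $\kappa$.*

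*(b) On convex functions with $L$-Lipschitz gradient, the best guarantee $f(y_{N+1})-f(x^*)\le\epsilon_NL\|x_0-x^*\|^2$ satisfies*
$$cN^{-2+c/\log(1/\delta)}\le\epsilon_N\le CN^{-2+C/\log(1/\delta)}.$$

**Proof.** Part (a) follows from (3), and the upper bound in (b) follows from Theorem 10. A method with guarantee $\epsilon_N$ has accuracy $1/2$ for $\kappa=1/(8\epsilon_N)$. Either this $\kappa$ is below $\kappa_0$, or Theorem 7(a) applies. Both cases give the lower bound. □

## 5 Quadratic Objective Functions

For comparison we include a small gain argument. It uses Bode's idea of a loop with constant phase margin [1].

**Proposition 12.** *For $0<\delta\le1/8$ there is a fixed-step iteration such that, for every quadratic $f\in S_{m,L}$ and all answers satisfying (2),*
$$\|x_k-x^*\|\le C_{\kappa,\delta}\big(1-\tfrac18\kappa^{-1/2-3\delta}\big)^k\|x_0-x^*\|,$$
*where $C_{\kappa,\delta}$ depends only on $\kappa$ and $\delta$.*

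**Proof.** Put $\theta=2\arcsin(4\delta)$, $p=2-2\theta/\pi$ and $\psi(\zeta)=-(1-\zeta)^p/\zeta$. For $0<t<2\pi$,
$$\psi(e^{it})=(2\sin(t/2))^pe^{i\theta(1-t/\pi)}.$$
This curve winds once clockwise around the sector $\{0<|z|\le1,\ |\arg z|\le\theta/2\}$. Since $\psi$ has one pole in the unit disc, it omits that sector there.

Choose $\rho\in(0,1)$ with $(1-\rho)^p=\rho/(4\kappa)$. Since $1/p\le1/2+3\delta$, we have $1-\rho\ge\frac18\kappa^{-1/2-3\delta}$. Let $Y(w)=-2L\psi(\rho w)-m/2$. Then $Y(1)=0$, and the omitted sector gives $|Y(w)+\mu|\ge2\delta\mu$ for $|w|<1/\rho$ and $\mu\in[m,L]$.

Writing $\hat x=\sum_kx_kw^k$, define the iteration by $\hat x=x_0/(1-w)-\hat g/Y$, where $g_k$ is the answer at $x_k$. Let $H$ be the Hessian and put $T=H(Y+H)^{-1}$. The exact gradients have generating function
$$\frac{H(I-T)}{1-w}(x_0-x^*)-T\hat e.$$
On $|w|<1/\rho$ we have $\|T\|\le1/(2\delta)$. Since $T(1)=I$, the first term is bounded by $C_{\kappa,\delta}L\|x_0-x^*\|$. Let $a_n^2=\sum_{k\le n}\rho^{-2k}\|\nabla f(x_k)\|^2$. Parseval's identity, causality and (2) give $a_n\le C_{\kappa,\delta}L\|x_0-x^*\|+a_n/2$. The claim follows from $m\|x_k-x^*\|\le\|\nabla f(x_k)\|$. □

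## 6 Discussion

We have determined the order of the loss in the exponent that small relative errors impose on fixed-step methods. No schedule for the three parameters in (1), no additional memory and no richer IQC can reduce it below order $1/\log(1/\delta)$. With exact gradients, quadratics are as hard as general strongly convex functions up to a constant factor. Theorem 7(b) and Proposition 12 show that, for every sufficiently small fixed $\delta>0$, their deterministic costs per digit differ by a power of $\kappa$.

Several questions remain. For arbitrary deterministic methods we only place the loss between $c/\log^3(1/\delta)$ and $C/\log(1/\delta)$, and this gap comes from Step 4 of Lemma 6. Our constants are far from sharp, so the results describe asymptotic behaviour, and the method of Section 4 is not meant for practical use. Finally, the lower bounds use adversarial errors and a dimension that grows with the number of queries. They do not cover unbiased stochastic errors or fixed dimension.
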